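# Speed Limits for Negative Imaginary Feedback in a Class of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a system can be brought to rest by a feedback that makes it negative imaginary (NI) with a positive definite storage function. The systems are in a normal form of relative degree at most two, with internal dynamics $\dot z=Az+q(y)$ and $A$ nonsingular and Lyapunov stable. Speed is measured by the time needed to contract small sublevel sets of the storage function, projected onto $(z,y)$. We give lower bounds for continuous, possibly nonlinear, controllers of every finite order. For single-input systems with controllable linearization, the optimal halving time is $1/r$ up to absolute constants. Here, $r$ is the radius of the smallest disc centred on the imaginary axis that contains two eigenvalues of $\operatorname{diag}(A,0)$. Static feedback attains this up to a logarithm of the dimension, and static linear designs cannot always avoid the logarithm. A two-input example attains our sharp constant as the contraction factor tends to zero. In that limit, linear designs with quadratic storage need at least twice as long.

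**Keywords:** nonlinear negative imaginary systems, state feedback equivalence, performance limitations, settling time.

## 1. INTRODUCTION

Negative imaginary (NI) systems theory originated in the robust control of flexible structures (Lanzon and Petersen, 2008). Its nonlinear version (Ghallab et al., 2018) asks for a storage function $V$ with $\dot V\le u^T\dot y$. Under suitable gain and strictness conditions, such a system remains stable in positive feedback with an NI uncertainty. This makes the NI property a useful design target.

Feedback equivalence to a passive system was characterized by Byrnes et al. (1991). The corresponding NI problem was treated for linear systems in Shi et al. (2021), and for affine nonlinear systems in Shi et al. (2022a). Our starting point is Shi et al. (2022b), where the internal dynamics are $\dot z=Az+q(y)$ with $A$ nonsingular. That paper shows that a positive definite storage function is attainable exactly when $A$ is Lyapunov stable, and applies the resulting control law to stabilization. Storage shaping is developed further in Shi and Manchester (2026).

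The law of Shi et al. (2022b) contains two free functions and a free gain, and their example uses non-Lipschitz feedback. One may therefore hope to make convergence arbitrarily fast. The closest results we know of are those of Dannatt et al. (2020) and Dannatt and Petersen (2023). They relate the degree of stability delivered by particular linear static syntheses to the plant zeros, but do not cover nonlinear or general dynamic feedback. In another setting, Sommer and Genes (2019) observe that a single cold-damping loop acts poorly on modes with nearly equal frequencies.

This paper shows that the NI property itself limits the speed, as measured by the contraction of small storage sublevel sets (Definition 2). For the class above, with $A$ Lyapunov stable, we prove the following.

- Every system with internal dynamics has a positive lower bound on its settling time. If $q$ is linear, there are $p$ inputs, and $p+1$ undamped modes lie in a frequency interval of length $\delta$, the bound is $\pi/\delta$. For linear designs with quadratic storage, it doubles in the limit of complete contraction. The constant $\pi$ in our bound for undamped modes is attained in that limit by a two-input example.
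- For one input and a controllable linearization, the optimal halving time is of order $1/r$, with constants independent of the system and its dimension.
- In the same case, the law of Shi et al. (2022b) can be tuned to within a logarithmic factor of the optimum. Adding oscillators to the controller removes this factor. For equally spaced undamped modes and relative degree one, no static linear design removes it.

Section 2 defines the problem. Section 3 proves the general lower bounds, and Section 4 treats single-input systems. Section 5 gives the example, and Section 6 concludes.

**Notation:** $i=\sqrt{-1}$, $^*$ denotes the adjoint, and $\mathbf 1$ is a vector of ones. Norms are Euclidean unless an inner product is specified. A matrix $A$ is Lyapunov stable if $e^{At}$ is bounded for $t\ge0$.

## 2. PRELIMINARIES

We consider the system

$$
\dot z=Az+q(y),\qquad \dot\xi_1=u_1,\qquad \dot\xi_2=\xi_3,\qquad \dot\xi_3=u_2,\qquad y=(\xi_1,\xi_2), \tag{1}
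$$

where $z\in\mathbb R^m$, $m\ge1$, and $u,y\in\mathbb R^p$. Either block of $y$ may be empty. Throughout, $q$ is $C^1$, $q(0)=0$, and $A$ is nonsingular and Lyapunov stable.

**Definition 1 (NI design).** Let $X=(z,\xi,\eta)$, where $\eta$ has any finite dimension. An *NI design* consists of a continuous controller

$$\dot\eta=g(X),\qquad u=k(X)+v,$$

and a positive definite $C^1$ function $V(X)$ such that $\dot V\le v^T\dot y$ for all $X$ and $v$. It is *output strictly NI* (OSNI) if $\dot V\le v^T\dot y-\epsilon\|\dot y\|^2$ for some $\epsilon>0$. It is *static* if $\eta$ is absent, and *linear* if $g,k$ are linear and $V$ is quadratic.

Solutions need not be unique, and our statements concern all of them. We call the design of Shi et al. (2022b) the *gradient law*:

$$
V=V_1\big(z+A^{-1}q(y)\big)+V_2(y)+\tfrac12\|\xi_3\|^2,\qquad
k_1=-\nabla_{\xi_1}V,\qquad k_2=-\nabla_{\xi_2}V-\lambda\xi_3. \tag{2}
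$$

By their Theorem 1, it is OSNI if $V_1,V_2$ are positive definite, $V_1$ does not increase along $e^{At}$, and $\lambda>0$.

For $0<c<\min_{\|X\|=1}V(X)$, let

$$\Omega_c=\{X:\|X\|\le1,\ V(X)\le c\},$$

and let $K_c$ be its projection onto $(z,y)$. These are compact neighbourhoods of the origin that shrink to it as $c\to0$. A solution along which $V$ does not increase cannot leave $\Omega_c$.

**Definition 2 (Contraction time).** A design *contracts by* $\theta\in[0,1)$ *in time* $T$ if, for all sufficiently small $c$, every solution with $v=0$ and $X(0)\in\Omega_c$ satisfies $(z(T),y(T))\in\theta K_c$. The infimum of such $T$ over all NI designs is $\tau(\theta)$. The infimum over linear NI designs is $\tau_{\rm lin}(\theta)$.

For $\theta=0$, this is local finite-time settling of $(z,y)$ and does not depend on the choice of $V$. For quadratic $V$, contraction follows from $V(X(T))\le\theta^2V(X(0))$. Without the NI requirement, pole placement and a quadratic Lyapunov function give this inequality for any controllable linear system and any $T,\theta>0$.

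We use three classical inequalities.

**(I1)** If $\psi$ is entire of exponential type at most $\sigma$, and is real and bounded by $h$ on $\mathbb R$, then $\psi'^2+\sigma^2\psi^2\le\sigma^2h^2$ on $\mathbb R$ (Duffin and Schaeffer, 1937).

**(I2)** If $\psi\in C^2([0,\infty),\mathbb C)$ and the suprema $M_j=\sup|\psi^{(j)}|$ are finite, then $M_1^2\le4M_0M_2$ (Landau's inequality).

**(I3)** If the characteristic function of a probability measure vanishes outside $[-T,T]$, then its second moment is at least $\pi^2/T^2$ (Bohman, 1960; see also Ehm et al., 2004).

## 3. SPEED LIMITS FOR NI FEEDBACK

If $y$ is held constant, the internal state follows the *clamped motion*

$$Z(s;z,y)=e^{As}\big(z+A^{-1}q(y)\big)-A^{-1}q(y).$$

The necessity proofs of Byrnes et al. (1991) and Shi et al. (2022b) hold the output at zero. We use the same idea at every output value.

**Lemma 1.** For any NI design, if $(z,y)\in K_c$, then $(Z(s;z,y),y)\in K_c$ for all $s\ge0$.

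**Proof.** The dissipation inequality is affine in $v_2$, so $\nabla_{\xi_3}V=\xi_3$. Setting $\xi_3=0$ therefore maps $\Omega_c$ into itself. Starting from such a point, apply $v=-k(X)$. Then $y$ is constant and $\dot V\le0$, so the solution remains in $\Omega_c$. ∎

**Theorem 1.** Consider the system (1), and let $\theta\in[0,1)$.

(i) For every eigenvalue $\mu$ of $A$,

$$\tau(\theta)\ge\frac1{|\mu|}\ln\frac2{1+\theta}.$$

(ii) Let $\delta>0$, and suppose that either

- (a) $i\delta$ is an eigenvalue of $A$; or
- (b) $A$ has linearly independent left eigenvectors $\ell_1,\dots,\ell_n$ with eigenvalues $i\omega_j$, the $\omega_j$ lie in an interval of length $\delta$, and the functions $\ell_jq(\cdot)$ are linearly dependent over $\mathbb C$.

Then

$$\tau(\theta)\ge\frac2\delta\arccos\theta. \tag{3}$$

**Proof.** Fix a design and a small $c$. For a nonzero complex row vector $\ell$, let $h=\max_{K_c}|\ell z|>0$. Start an unforced solution at a point of $\Omega_c$ where this maximum is attained. After multiplying $\ell$ by a number of modulus one, $\ell z(0)=h$. Contraction requires $|\ell z(T)|\le\theta h$.

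**Part (i).** Choose $\ell A=\mu\ell$, and put $d=\ell z$ and $a=-\ell q(y)/\mu$. Then $\dot d=\mu(d-a)$. The function $\ell Z(s)=a+(d-a)e^{\mu s}$ has time average $a$, so Lemma 1 gives $|a|\le h$ on $K_c$. Hence $|\dot d|\le|\mu|(|d|+h)$, and

$$|d(T)|+h\ge2he^{-|\mu|T}.$$

This proves (i).

**Part (ii).** In case (a), choose $\ell A=i\delta\ell$. In case (b), take a nontrivial relation $\sum c_j\ell_jq\equiv0$ and put $\ell=\sum c_j\ell_jA$, so that $\ell A^{-1}q\equiv0$. In either case, there is a real $\omega$ such that every $\ell Z(s;z,y)$ is a linear combination of exponentials $e^{i\nu s}$ with $|\nu-\omega|\le\delta/2$.

Define

$$f(t)=\operatorname{Re}\big(e^{-i\omega t}\ell z(t)\big),\qquad
\psi_t(s)=\operatorname{Re}\big(e^{-i\omega(t+s)}\ell Z(s;z(t),y(t))\big).$$

Since $\dot z$ depends only on $(z,y)$, we have $\psi_t(0)=f(t)$ and $\psi_t'(0)=f'(t)$. Lemma 1 gives $|\psi_t(s)|\le h$ for $s\ge0$, and almost periodicity extends this to $\mathbb R$. By (I1),

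$$|f'(t)|\le\frac\delta2\sqrt{h^2-f(t)^2}.$$

For every $h'>h$, the function $\arccos(f/h')$ thus has slope at most $\delta/2$. Letting $h'\downarrow h$ gives

$$|\ell z(t)|\ge f(t)\ge h\cos(\delta t/2),\qquad 0\le t\le\pi/\delta, \tag{4}$$

which proves (3). ∎

**Remark 1.** If $q$ is linear, any $p+1$ functions $\ell_jq$ are dependent. Thus, with one input, settling takes at least half the beat period of any two undamped modes, however high their frequencies are. Part (i) also shows that no NI design settles the example $\dot z=-z+\xi_1^2\xi_2$ of Shi et al. (2022b) in time less than $\ln2$.

**Remark 2.** Inequality (4) has the form of the quantum speed limit of Mandelstam and Tamm (1945). Here the dynamics may be nonlinear and the sets $K_c$ need not be convex.

**Theorem 2.** Suppose that $q$ is linear and that (a) or (b) holds. Then

$$\liminf_{\theta\downarrow0}\tau_{\rm lin}(\theta)\ge\frac{2\pi}\delta.$$

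**Proof.** Suppose that a sequence of linear designs contracts by $\theta_n\to0$ in times at most $T$. Write the unforced closed loop of the $n$th design as $\dot X=FX$. Complexify its state space, with squared norm $V(\operatorname{Re}X)+V(\operatorname{Im}X)$.

Take $\ell$ and $\omega$ from the preceding proof. Scale $\ell$ so that $\ell z=\langle X,X_0\rangle$ for a unit vector $X_0$, and put

$$f_n(t)=\operatorname{Re}\langle e^{(F-i\omega I)t}X_0,X_0\rangle .$$

By homogeneity, Lemma 1 applies to the real and imaginary parts of any state. Hence $|\ell Z(s)|\le1$ on the complex unit ball, and the proof of (4) gives $f_n(t)\ge\cos(\delta t/2)$ for small $t\geq 0$. Contraction and the invariance of $\Omega_c$ give $|f_n(t)|\le2\theta_n$ for all $t\ge T$.

A contraction semigroup has a unitary dilation, so $f_n(|t|)$ is the characteristic function of a probability measure. By Fatou's lemma, its second moment is at most

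$$\liminf_{t\downarrow0}\frac{2(1-f_n(t))}{t^2}\le\frac{\delta^2}4.$$

These measures are therefore tight. A weak limit has second moment at most $\delta^2/4$, and its characteristic function vanishes outside $[-T,T]$. By (I3), $T\ge2\pi/\delta$. ∎

## 4. OPTIMAL HALVING TIME FOR SINGLE-INPUT SYSTEMS

In this section, $p=1$, $B=q'(0)$, and $(A,B)$ is controllable. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $A$ with multiplicity, and let $\mu_0=0$. Define

$$r=\min_{\omega\in\mathbb R}\ \min_{j\ne k}\ \max\{|\mu_j-i\omega|,\ |\mu_k-i\omega|\}.$$

Lyapunov stability and controllability make the imaginary eigenvalues simple, so $r>0$. If all the $\mu_j$ are imaginary, then $2r$ is their smallest gap.

**Theorem 3.** There is an absolute constant $C$ such that every system (1) with $p=1$ and $(A,q'(0))$ controllable satisfies

$$\frac1{18r}\le\tau(1/2)\le\frac Cr.$$

The upper bound is achieved by an OSNI design of order at most $m$. The static law (2), with suitable quadratic $V_1,V_2$ and suitable $\lambda$, contracts by $1/2$ in time at most $C\ln(m+1)/r$.

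The upper bounds need three lemmas. The first converts a velocity law into an acceleration law. We state it for any number of inputs, since Section 5 also uses it.

**Lemma 2.** Consider $\dot\chi=\mathcal A\chi+\mathcal Bw$, $\dot w=u$, where $\mathcal A+\mathcal A^T\le0$. For $\chi\neq0$, let $R(\chi)$ be continuous and invariant under positive scaling, with $R+R^T>0$. Suppose that all solutions of

$$\dot\chi=\mathcal A\chi-\mathcal BR(\chi)^{-1}\mathcal B^T\chi \tag{5}$$

with $\|\chi(0)\|\le1$ satisfy $\|\chi(T)\|<\theta$. Put $E=\|\chi\|^2+\|w\|^2/\lambda$ and $\rho=\|\chi\|^2/E$, and apply

$$u=-\lambda\mathcal B^T\chi-\lambda\big[\rho R(\chi)+(1-\rho)I\big]w+v. \tag{6}$$

Both (5) and (6) are extended continuously to $\chi=0$. Then $V=\lambda E/2$ satisfies $\dot V\le v^Tw-a\lambda\|w\|^2$ for some $a>0$. For all large $\lambda$, every unforced solution satisfies $V(T)\le\theta^2V(0)$.

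**Proof.** By compactness of the unit sphere, the bracket in (6) is bounded and its symmetric part is at least $aI$, with $a>0$ independent of $\lambda$. Differentiating $V$ gives the dissipation inequality.

Suppose that the last claim fails along a sequence $\lambda\to\infty$. By homogeneity, there are solutions with $E(0)=1$ and $E>\theta^2$ on $[0,T]$. Since $\dot E\le-2a\|w\|^2$, the functions $w$ are bounded in $L^2(0,T)$. Along a subsequence, $w\to\bar w$ weakly, $\chi\to\bar\chi$ uniformly, and $\|w\|^2/\lambda\to0$ almost everywhere.

It follows that $\|\bar\chi\|\ge\theta$ on $[0,T]$, and that the bracket converges boundedly almost everywhere to $R(\bar\chi)$. Divide (6) by $\lambda$ and take the limit in distributions. This gives $R(\bar\chi)\bar w=-\mathcal B^T\bar\chi$. Thus $\bar\chi$ solves (5), contrary to the hypothesis. ∎

Next, let $S=-S$ be a finite subset of $\mathbb R$ containing $0$, with weights $\kappa_\nu=\kappa_{-\nu}>0$. Give $\mathbb C^S$ the norm $\|a\|^2=\sum\kappa_\nu|a_\nu|^2$, and define

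$$F=i\operatorname{diag}(\nu)-\mathbf 1\mathbf 1^*,\qquad
G(x)=\sum_{\nu\in S}\frac{\kappa_\nu}{x-\nu},\qquad
D(x)=\frac{-2G'(x)}{1+G(x)^2}. \tag{7}$$

The function $D$ extends continuously to $\mathbb R$.

**Lemma 3.** For all $t>0$, $\|e^{Ft}\|^2\le t^{-1}\sup D$.

**Proof.** We have $F+F^*=-2\mathbf 1\mathbf 1^*$. No eigenvector of $\operatorname{diag}(\nu)$ is orthogonal to $\mathbf 1$, so $F$ is Hurwitz and

$$2\int_0^\infty e^{Fs}\mathbf 1\mathbf 1^*e^{F^*s}\,ds=I.$$

Given $a_0$, let $f(t)=\sqrt2\,\mathbf 1^*e^{-F^*t}a_0$ for $t<0$ and $f(t)=0$ afterwards. This input has $L^2$ norm $\|a_0\|$, and it drives $\dot a=Fa+\sqrt2\,\mathbf 1f$ from rest at $-\infty$ to $a(0)=a_0$.

The entries of $(ixI-F)^{-1}\mathbf 1$ are $[i(x-\nu)(1-iG(x))]^{-1}$. Hence $2\|(ixI-F)^{-1}\mathbf 1\|^2=D(x)$. By monotonicity of the norm and Plancherel's theorem,

$$t\|e^{Ft}a_0\|^2\le\int_0^\infty\|e^{Fs}a_0\|^2ds\le\|a_0\|^2\sup D.\qquad∎$$

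**Lemma 4.** Suppose that $S$ has at most $m+1$ points, which are at least $r$ apart.

(i) There are weights on $S$ with $\sup D\le C_1\ln(m+1)/r$, where $C_1\ge2$ is absolute.

(ii) There is a symmetric set $S'\supset S$ with $2|S|-1$ points, and weights on $S'$, with $\sup D\le71/r$.

**Proof.** By scaling the points and weights, assume $r=1$.

**Part (i).** Let $H=2\sum_{k=1}^m(k-\frac12)^{-1}$, and take all weights equal to $1/H$. Let $d>0$ be the distance from $x\notin S$ to a nearest point of $S$. On each side of that point, the remaining distances to $x$ are at least $\frac12,\frac32,\dots$. Therefore

$$\frac1{Hd}\le|G(x)|+1,\qquad -G'(x)\le\frac1{Hd^2}+\frac{\pi^2}H.$$

These give $D\le4H+2\pi^2/H$, which proves (i).

**Part (ii).** Write $S=\{0,\pm\omega_1,\dots,\pm\omega_n\}$. For $t\in[-4\pi/3,4\pi/3]^n$, put $x_j=\omega_j-\frac18\tan(t_j/4)$, so that $|x_j-\omega_j|<1/4$. Define

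$$\varphi(x)=2\arctan(8x)+4\sum_{j=1}^n\big[\arctan(8(x-x_j))+\arctan(8(x+x_j))\big].$$

The term centred at $x_j$ contributes exactly $t_j$ to $\varphi(\omega_j)$. Thus

$$\varphi(\omega_j)=\varphi_j^0+t_j+e_j(t),$$

where $\varphi_j^0$ is the value at $t=0$ and $e_j$ is the change in the other terms. The derivative of $4\arctan(8x)$ is at most $1/(2x^2)$, so

$$|e_j(t)|\le\frac14\sum_{k\ge1}\Big(k-\frac14\Big)^{-2}\le\frac{2\pi^2}{27}<\frac\pi3.$$

Choose $c_j\in[-\pi,\pi]$ congruent to $-\varphi_j^0$ modulo $2\pi$. The map $t\mapsto c-e(t)$ sends the cube into itself, so it has a fixed point by Brouwer's theorem. At this point, $\varphi\in2\pi\mathbb Z$ on $S$.

The odd function $\varphi$ increases from $-(4n+1)\pi$ to $(4n+1)\pi$. Hence $S'=\varphi^{-1}(2\pi\mathbb Z)$ is symmetric and has $4n+1$ points. The function $G=\cot(\varphi/2)$ is rational of degree at most $4n+1$ and vanishes at infinity. At each $\nu\in S'$ it has a simple pole with residue $2/\varphi'(\nu)>0$. It therefore has the form (7) on $S'$, and $D=\varphi'$. Since the centres $0,\pm x_j$ are at least $1/2$ apart,

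$$\varphi'\le2\sum_{k\ge0}\frac{32}{1+16k^2}\le64+\frac{2\pi^2}3<71.\qquad∎$$

**Proof of Theorem 3. Lower bound.** Suppose that a design contracts by $1/2$ in time $T$. With $\chi=(z,y)$,

$$\dot\chi=\mathcal A\chi+b\dot y+\begin{bmatrix}q(y)-By\\0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.$$

The pair $(\mathcal A,b)$ is controllable, and $\mathcal A$ is similar to $\operatorname{diag}(A,0)$.

Let $\mu_j,\mu_k,\omega$ attain the minimum defining $r$. The Schur decomposition gives a two-dimensional $\mathcal A$-invariant space $\mathcal L$ of complex row vectors that is annihilated by $(\mathcal A-\mu_jI)(\mathcal A-\mu_kI)$. Choose $0\ne\ell\in\mathcal L$ with $\ell b=0$, and put $\tilde\ell=\ell(\mathcal A-i\omega I)$. If $\tilde\ell b=0$, then $\ell\mathcal A^nb=0$ for every $n$, contradicting controllability. Thus $\tilde\ell b\ne0$, and $\ell,\tilde\ell$ span $\mathcal L$.

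Put $h=\max_{K_c}|\ell\chi|$ and $Y=\max_{K_c}|y|$, and let $c\to0$. On $K_c$, we have $q(y)-By=o(Y)$. The clamped motion therefore differs from $e^{\mathcal As}\chi$ by $o(Y)$, uniformly in $s\ge0$. For $\chi\in K_c$, Lemma 1 shows that $\psi(s)=e^{-i\omega s}\ell e^{\mathcal As}\chi$ satisfies $M_0\le h+o(Y)$, in the notation of (I2).

This function solves a second-order equation with characteristic roots $\mu_j-i\omega$ and $\mu_k-i\omega$. Hence $M_2\le2rM_1+r^2M_0$, and (I2) gives $M_1\le(4+\sqrt{20})rM_0$. Since $\psi'(0)=\tilde\ell\chi$,

$$|\tilde\ell\chi|\le9rh+o(Y)\quad\text{on }K_c. \tag{8}$$

Along unforced solutions in $\Omega_c$,

$$\frac d{dt}\big(e^{-i\omega t}\ell\chi\big)=e^{-i\omega t}\tilde\ell\chi+o(Y),\qquad
\frac d{dt}\tilde\ell\chi=\tilde\ell\mathcal A\chi+(\tilde\ell b)\dot y+o(Y).$$

Integrate the second identity over $[0,T]$, starting where $|y|=Y$. Since $\tilde\ell\mathcal A\in\mathcal L$, (8) gives

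$$Y/2\le|y(T)-y(0)|\le O(h)+o(Y).$$

Thus $Y=O(h)$. Now integrate the first identity, starting where $|\ell\chi|=h$. This gives $h/2\le9rTh+o(h)$, so $T\ge1/(18r)$.

**Upper bounds.** First suppose that $q(y)=By$. Set $M=71$ for the dynamic design and $M=C_1\ln(m+1)$ for the static design. Put

$$\epsilon=\frac r{128M},\qquad T=\frac2\epsilon=\frac{256M}r.$$

Call $\mu_j$ *slow* if $\operatorname{Re}\mu_j>-\epsilon$. If two slow eigenvalues had imaginary parts within $r$ of each other, they would lie in a disc of radius less than $r$ centred on the imaginary axis. Hence the slow eigenvalues are simple, and their imaginary parts form a set $S$ as in Lemma 4.

Let $\alpha=z+A^{-1}By$ and $a_0=y$. By controllability, the slow modal coordinates of $\alpha$ can be normalized so that

$$\dot a_\nu=(i\nu-\sigma_\nu)a_\nu+\dot y,\qquad a_{-\nu}=\bar a_\nu,\qquad 0\le\sigma_\nu<\epsilon. \tag{9}$$

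For the dynamic design, add a controller state $\eta_\nu\in\mathbb C$ with $\dot\eta_\nu=i\nu(\eta_\nu+y)$ for each positive $\nu\in S'\setminus S$. Then $a_\nu=\eta_\nu+y$ satisfies (9) with $\sigma_\nu=0$. This adds $|S|-1\le m$ real states, and the augmented system is again of the form (1).

The remaining coordinates satisfy $\dot\alpha_f=A_f\alpha_f+b_f\dot y$. Choose an inner product for them in which $\|e^{A_ft}\|\le e^{-\epsilon t/2}$. With the weights of Lemma 4 and a parameter $\gamma>0$, put

$$\chi=(a,\gamma\alpha_f),\qquad U=\tfrac12\|\chi\|^2,\qquad b_\gamma=(\mathbf 1,\gamma b_f).$$

The function $U$ has the form $V_1+V_2$ required in (2), and $\partial U/\partial y=b_\gamma^*\chi$. Under $\dot y=-\partial U/\partial y$, the closed-loop matrix tends to $\operatorname{diag}(F-\Sigma,A_f)$ as $\gamma\to0$, where $\Sigma=\operatorname{diag}(\sigma_\nu)$.

Both $F$ and $F-\Sigma$ generate contractions. At $T_0=16M/r<T$, Lemma 3 and variation of constants give

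$$\|e^{(F-\Sigma)T_0}\|\le\tfrac14+\epsilon T_0=\tfrac38.$$

Also $\|e^{A_fT}\|\le e^{-1}<3/8$. For small $\gamma$, the time-$T$ map thus has norm less than $2/5$.

For relative degree one, this feedback is the gradient law. For relative degree two, apply Lemma 2 with $R=I$ in real orthonormal coordinates. The result is the gradient law with $V=\lambda U+\xi_3^2/2$. In both cases, $V(X(T))\le\frac4{25}V(X(0))$.

For nonlinear $q$, use (2) with the same $V_1,V_2,\lambda$ and the same controller states. This changes the closed-loop vector field by $o(\|X\|)$ and the storage function by $o(\|X\|^2)$. Gronwall's inequality gives

$$V(2X(T))\le\big(\tfrac{16}{25}+o(1)\big)V(X(0))\qquad\text{as }X(0)\to0.$$

Hence $X(T)\in\frac12\Omega_c$ whenever $X(0)\in\Omega_c$ and $c$ is small. ∎

We now show that static linear designs cannot always avoid the logarithm.

**Theorem 4.** Let (1) be a controllable linear system with $p=1$ and relative degree one. Suppose that $m=2n$ and that $A$ has eigenvalues $\pm i,\pm2i,\dots,\pm ni$. Then $\tau(1/2)\le2C$, whereas every static linear NI design that contracts by $1/2$ in time $T$ satisfies

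$$T\ge\big(\tfrac12\ln m-1\big)\ln2.$$

**Proof.** The first claim follows from $r=1/2$.

For the second, use the coordinates (9) with $S=\{-n,\dots,n\}$. The clamped motion is periodic and $V$ does not increase along it, so it preserves $V$. As the frequencies are distinct, $V=\frac12\sum\kappa_\nu|a_\nu|^2$ for some positive symmetric weights. With $w=k+v$, the dissipation inequality becomes $(k+\partial V/\partial y)w\le w^2$ for all $w$. Hence $k=-\partial V/\partial y$, and the closed-loop matrix is $F$ in (7).

Contraction means that $\|e^{FT}\|\le1/2$. The eigenvalues $-s_j+ix_j$ of $F$ therefore satisfy $s_j\ge\sigma:=(\ln2)/T$. Differentiating the argument in

$$\det(ixI-F)=(1-iG(x))\prod_{\nu\in S} i(x-\nu)$$

gives

$$D(x)=2\pi\sum_jP_{s_j}(x-x_j),\qquad P_s(x)=\frac s{\pi(s^2+x^2)}.$$

Since $P_1*P_s=P_{1+s}\le(1+1/s)P_s$, we obtain

$$P_1*D\le(1+1/\sigma)D. \tag{10}$$

Also $D=-2(\arctan G)'$. Its integral is therefore $2\pi$ between consecutive points of $S$, and $\pi$ over $(n,\infty)$. For $t\in[n-l,n-l+1]$ and $l\ge1$,

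$$\int_n^\infty P_1(x-t)\,dx\ge\frac1\pi\arctan\frac1l\ge\frac1{4l}.$$

Integrating (10) over $(n,\infty)$ now gives $\frac\pi2\sum_{l=1}^{m}l^{-1}\le\pi(1+1/\sigma)$, which proves the claim. ∎

**Remark 3.** The function $D$ is the phase derivative of an inner function. Baranov observed that a meromorphic inner function equal to one exactly on $\mathbb N$ cannot have a bounded derivative. Makarov and Poltoratski obtained bounded derivatives for separated sequences with bounded gaps. Both results are described in Rupam (2013). The proof of Theorem 4 is a finite, quantitative form of Baranov's mechanism, and Lemma 4(ii) is a finite-order counterpart of filling the gaps.

## 5. EXAMPLE

This section shows that the constant in (3) is sharp. Identify $\mathbb R^2$ with $\mathbb C$, and consider

$$\dot z=2i(z-y),\qquad \ddot y=u,\qquad z,y,u\in\mathbb C. \tag{11}$$

This is a controllable system of the form (1) with $m=p=2$. Condition (a) holds with $\delta=2$.

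The proof of Theorem 1 has a consequence here that does not mention sublevel sets. Under any NI design, there are arbitrarily small initial states with $z(0)\ne0$, $|y(0)|\le|z(0)|$ and $\dot y(0)=0$ for which

$$|z(t)|\ge|z(0)|\cos t,\qquad 0\le t\le\pi/2.$$

**Theorem 5.** For every $T>\pi/2$ and $\theta\in(0,1)$, the system (11) has a static OSNI design with quadratic storage such that all unforced solutions satisfy $V(X(T))\le\theta^2V(X(0))$. Consequently,

$$\lim_{\theta\downarrow0}\tau(\theta)=\frac\pi2,\qquad\text{whereas}\qquad\liminf_{\theta\downarrow0}\tau_{\rm lin}(\theta)\ge\pi.$$

The controller lets energy leave $z$ freely and dissipates it before it can return. This idea comes from semi-active damping (Karnopp et al., 1974) and resetting absorbers (Bupp et al., 2000). We implement it by continuous static feedback.

**Proof.** Put $\beta=i(2y-z)$ and $w=\dot y$. Then

$$\dot z=iz-\beta,\qquad\dot\beta=z+i\beta+2iw.$$

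This has the form in Lemma 2 with $\chi=(z,\beta)$.

Choose $L\ge1$ so that $(L+3)e^{-L(T-\pi/2)}<\theta$. For $N\ge1$, let $\Pi$ be the nearest-point projection onto the rectangle

$$Q=[-1/N,L]+i[-1/N,1/N],$$

and define

$$\gamma(\zeta)=\frac1N+N\Big(1-\frac{\Pi(\zeta)}\zeta\Big).$$

This function extends continuously to $0$ and $\infty$. Since $|\Pi(\zeta)|\le|\zeta|$, its real part is at least $1/N$. We may therefore take $R(\chi)$ to be multiplication by $4/\gamma(\beta/z)$. After multiplying both states by $e^{-it}$, equation (5) becomes

$$\dot z=-\beta,\qquad \dot\beta=z-\beta/N-N(\beta-P),$$

where $P$ is the point of $zQ$ nearest to $\beta$. The norm $\|\chi\|$ does not increase.

Suppose that, for arbitrarily large $N$, some solution has $\theta\le\|\chi\|\le1$ on $[0,T]$. The distance $\Delta=|\beta-P|$ is $1$-Lipschitz in $\beta$ and $(L+1)$-Lipschitz in $z$. The term $-N(\beta-P)$ reduces it at rate $N\Delta$. Hence

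$$\dot\Delta\le-N\Delta+L+3$$

almost everywhere. As $N\to\infty$, it follows that $\Delta=o(1)$ uniformly on $[N^{-1/2},T]$. Since $\theta\le|z|+|\beta|\le(L+2)|z|+\Delta$, for large $N$ we have

$$|z|\ge\frac\theta{L+3}\quad\text{on }[N^{-1/2},T]. \tag{12}$$

On this interval, $\zeta=\beta/z$ is therefore within $o(1)$ of the segment $[0,L]$. It satisfies

$$\dot\zeta=1+\zeta^2-\zeta/N-N(\zeta-\Pi(\zeta)).$$

Put $x=\operatorname{Re}\zeta$. Whenever $x\le L$, we have $\operatorname{Re}(\zeta-\Pi(\zeta))\le0$, and hence

$$\frac d{dt}\arctan x\ge1-o(1).$$

Since $\arctan L<\pi/2$, for large $N$ the variable $x$ reaches $L$ before time $\pi/2$ and cannot fall below $L$ afterwards. Now $\frac d{dt}\ln|z|=-x$, so $|z(T)|\le e^{-L(T-\pi/2)}$. This contradicts (12).

The hypothesis of Lemma 2 thus holds for large $N$, and (6) gives the required design. Together with Theorem 1, this shows that $\arccos\theta\le\tau(\theta)\le\pi/2$. The bound for linear designs is Theorem 2. ∎

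**Remark 4.** The design in Theorem 5 has exponential decay rate at least $T^{-1}\ln(1/\theta)$, which can be arbitrarily large. Our lower bounds concern the duration of the worst transient, and do not bound the asymptotic exponent.

## 6. CONCLUSION

For the systems (1), requiring an NI closed loop with positive definite storage imposes a lower bound on the contraction time, whatever the gain, nonlinearity or finite order of the continuous controller. With one input and a controllable linearization, the separation $r$ determines the optimal local halving time up to absolute constants. The gradient law of Shi et al. (2022b) comes within a logarithmic factor of this optimum, and added oscillators remove that factor. A matching formula for general multi-input systems is left open.
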